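# The Scope of Fact-Free Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

It is computationally hard to find the $k$ variables that best explain a given variable, and this is one reason why people can learn from data they already have. We ask how much can be learned in this way in a random knowledge base. The $m$ candidate variables are independent draws from a centered Gaussian law, with an arbitrary covariance across observations, and the variable to be explained is fixed in advance. We assume that $\log(m/k)$ is large, but small relative to $k$. For every such law we determine, to first order, how many variables are needed for a given $R^2$, both under exhaustive search and for agents who meet the variables one at a time and keep only a shortlist. The two numbers differ by a factor of at most $1.2984\ldots$. In particular, a polynomial-time procedure that sees only the data matches, with high probability, the $R^2$ of the best $k$ variables by using $1.3k$ variables. No shortlist procedure improves on the constant.

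*"Invention is discernment, choice."* – Poincaré (1908)

## 1 Introduction

A person may change her mind without receiving any new evidence. It is enough that someone draw her attention to a pattern in the evidence she has. Aragones, Gilboa, Postlewaite and Schmeidler (2005) called this *fact-free learning* and traced it, in part, to computational complexity. They proved that it is NP-Complete to decide whether $k$ variables in a database attain a given $R^2$.

Their theorem says that some regularities will be overlooked. It does not say how much is lost. Consider two forecasters who share a database.

> Carla: "These hundred indicators explain almost all of the variation in growth."
>
> Dan: "I have worked with the same data for years, and no hundred indicators that I tried explained any of it."
>
> Carla: "Then you have missed something important."
>
> Dan: "Perhaps. How many more indicators would I have needed to do as well as you?"

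The value of Carla's discovery depends on the answer. If Dan would have needed ten thousand indicators, she has changed his picture of the economy. If he would have needed a few more, she has only shortened it. Aragones et al. saw that their argument turns on this point. They observed that good heuristics would limit the scope of fact-free learning, and they appealed to experience for the view that hard problems remain hard on typical inputs. They left both matters open. Later work showed that in the worst case no constant multiple of $k$ variables suffices for an efficient agent, under a standard complexity assumption (Foster, Karloff and Thaler (2015)).

In this paper we answer Dan's question for a broad class of random knowledge bases. The candidate variables are independent draws from a centered Gaussian law. The law is otherwise unrestricted, and so is the variable to be explained, provided that it is fixed before the draws. The variables may therefore share any number of common factors, of any strengths, and may be arbitrarily close to collinear. Our results are asymptotic: $\log(m/k)$ is large, but small relative to $k$.

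The answer is thirty percent. A simple procedure, which runs in polynomial time and does not know the law, attains the $R^2$ of the best $k$ variables with about $\kappa k$ variables, where

$$\kappa=\max_{\gamma>0}\frac{(1+\gamma)(1-e^{-\gamma})}{\gamma}=1.2984\ldots$$

This follows from two formulas. The first gives the frontier of the feasible set in the accuracy-simplicity space. The second gives the frontier that can be reached by an agent who meets the variables one at a time and can keep only a shortlist of them. The formulas are two different averages of the same function, and $\kappa$ is their largest possible ratio. They also show that Dan's experience is possible. There are laws under which $k$ variables explain nearly everything, while every shortlist agent who uses a smaller multiple of $k$ than $\kappa$ explains nearly nothing.

The next section describes the model. Section 3 states the results, and Section 4 discusses their limits, their implications and related literature. All proofs are in the Appendix.

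## 2 Regularities in a Gaussian Knowledge Base

A knowledge base consists of $n$ observations of a variable $Y$ and of candidate variables $X_1,\dots,X_m$. We view all of these as vectors in $\mathbb R^n$, measured as deviations from their sample means. For a set $K$ of variables, let $\mathrm{RSS}(K)$ be the squared distance from $Y$ to their span, so that $R_K^2=1-\mathrm{RSS}(K)/\|Y\|^2$.

The knowledge base is *Gaussian* if $Y$ is a fixed vector and $X_1,\dots,X_m$ are independent $N(0,\Sigma)$ vectors. Here $\Sigma$ is any positive semidefinite $n\times n$ matrix, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. We assume that $\Sigma Y\neq0$, since otherwise no variable explains anything.

It is the variables, and not the observations, that are drawn independently. For example, let $F$ be any matrix of realizations of underlying factors, and let $X_j=Fa_j+e_j$, with independent standard normal loadings $a_j$ and Gaussian measurement errors $e_j$. If $Y$ depends on the same factors, a good regression may reflect a real relationship, which will also hold in new observations.

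We fix an integer $k$, the order of magnitude of the number of variables in a rule, and write

$$M=m/k,\qquad \ell=\log M .$$

We say that the knowledge base is *$C$-large* if $C\le\ell\le k/C$. There is no restriction on $n$.

We compare exhaustive search with the following kind of reasoning. A *$\zeta$-shortlist procedure* meets the variables in the order $1,\dots,m$. After meeting variable $i$ it holds a set $S_i\subset S_{i-1}\cup\{i\}$ of at most $kM^{\zeta}$ variables, where $S_0=\emptyset$. In the end it selects a subset of $S_m$. The set $S_i$ may depend in any way on $\Sigma$, $Y$, $X_1,\dots,X_i$ and an independent random device.

Such an agent has unlimited computing power and may remember all she has seen. She may add, delete and replace variables, and she may search exhaustively within a shortlist that is much longer than her rule. Her one limitation is that a variable she has dismissed cannot come back.

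It is convenient to index levels of accuracy by a parameter $t>0$. Define

$$D(t)=Y'(I+t\Sigma)^{-1}Y,\qquad d(t)=\sum_j\frac{t\lambda_j}{1+t\lambda_j}.$$

As $t$ grows, $D(t)$ falls continuously from $\|Y\|^2$ to the part of $\|Y\|^2$ that no variables can explain. We say that $K$ *attains* $t$ if $\mathrm{RSS}(K)\le D(t)$. The number $d(t)$ is the effective dimension familiar from ridge regression. Roughly, it counts the factors that matter at accuracy $t$.

## 3 The Price of Tractability

Our main result bounds what an efficient agent has to give up.

**Theorem 1** *For every $\varepsilon>0$ there are a constant $C$ and a polynomial-time procedure, whose input is $(X_1,\dots,X_m,Y,k)$, with the following property. In every $C$-large Gaussian knowledge base, with probability at least $1-\varepsilon$, the procedure selects a set $K$ such that*

$$|K|\le(\kappa+\varepsilon)k\qquad\text{and}\qquad R_K^2\ \ge\ \max_{|L|\le k}R_L^2 .$$

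There is no loss in $R^2$, and $C$ does not depend on $n$, $\Sigma$ or $Y$. Running time is counted in operations on real numbers, apart from one scalar equation that is solved approximately by bisection.

To explain the theorem we describe the two frontiers. Given $t$, let

$$\Phi(t)=\sup_{\gamma>0}\ \frac1{1+\gamma}\int_0^\gamma d(tM^{-2u})\,du,\qquad
\Psi(t)=\sup_{\gamma>0}\ \int_0^\gamma e^{-(\gamma-u)}\,d(tM^{-2u})\,du .$$

**Theorem 2** *For every $\varepsilon>0$ there is a $C$ such that the following holds in every $C$-large Gaussian knowledge base, for every $t$ with $\Phi(t)\le2k$. With probability at least $1-\varepsilon$, the size of the smallest set that attains $t$ is within $\varepsilon k$ of $\Phi(t)$.*

**Theorem 3** *For every $\varepsilon>0$ there are $C$ and $\zeta>0$ such that the following hold in every $C$-large Gaussian knowledge base, for every $t$ with $\Phi(t)\le 2k$.*

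*(i) A polynomial-time $\zeta$-shortlist procedure, which is given $t$ but not $\Sigma$, attains $t$ with at most $\Psi(t)+\varepsilon k$ variables, with probability at least $1-\varepsilon$.*

*(ii) For every $\zeta$-shortlist procedure, the probability of attaining $t$ with at most $\Psi(t)-\varepsilon k$ variables is at most $\varepsilon$.*

The formulas have a simple reading. Attaining $t$ requires successively finer approximations, indexed by $u$, and at level $u$ there are $d(tM^{-2u})$ dimensions to be fitted. A variable helps in two ways. Having been chosen out of about $M$ candidates, it pays for one unit of the integral. Having a free coefficient, it also removes one dimension at every level at which it is present. Under exhaustive search all variables are present from the start, so each is worth $1+\gamma$ over the levels $[0,\gamma]$. This gives $\Phi$. A shortlist agent cannot postpone her choices, and a variable chosen late does not help at earlier levels. Her number of variables grows at the rate $d(tM^{-2u})$ less the number she already holds. This gives $\Psi$.

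In the definition of $\Psi$, the factor $e^{-(\gamma-u)}$ increases in $u$ and the factor $d(tM^{-2u})$ decreases. By Chebyshev's integral inequality, the integral is at most $\frac{1-e^{-\gamma}}{\gamma}\int_0^\gamma d(tM^{-2u})\,du$. Hence

$$\Psi(t)\le\kappa\,\Phi(t).\tag{1}$$

The procedure of Theorem 3(i) is a form of forward selection. It scores variables against the residual of a ridge regression whose penalty is gradually tightened.

**The procedure.** Fix a small $\eta>0$. Read the variables in consecutive batches of size $\lfloor m/\ell^2\rfloor$, and start with $K=\emptyset$. At stage $i=1,2,\dots$, put $t_i=t(1+\eta^2)^{-i}$ and do the following.

1. Let $P$ be the projection onto the orthogonal complement of the variables in $K$. Let $\hat\Sigma$ be the average of $X_jX_j'$ over a new batch. Compute $\hat H=I+t_iP\hat\Sigma P$, $\ \hat r=\hat H^{-1}PY$ and $\hat d=\operatorname{tr}(I-\hat H^{-1})$.
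2. If $\hat d\le2\eta k$, add the next $\lceil20\eta k\rceil$ variables to $K$ and stop.
3. Otherwise, take another batch and add to $K$ the $b=\lceil(1+10\eta)\eta^2\hat d/(2\ell)\rceil$ variables with the largest $\hat r\cdot X_j$, breaking ties by index.

The procedure gives up after $\ell^{3/2}$ stages, or if $|K|$ is about to exceed $4k$. It thus holds at most $4k$ variables at any time, and it reads only a small fraction of the knowledge base.

We conclude this section by observing that the constant is exact for shortlist procedures, and that the loss in accuracy can be total.

**Theorem 4** *For every $\varepsilon\in(0,1)$ there are $C$ and $\zeta>0$ such that, whenever $C\le\ell\le k/C$, some Gaussian knowledge base has the following properties. With probability at least $1-\varepsilon$, some $k$ variables have $R^2\ge1-\varepsilon$. Yet every $\zeta$-shortlist procedure that selects at most $(\kappa-\varepsilon)k$ variables obtains $R^2\le\varepsilon$ with probability at least $1-\varepsilon$.*

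## 4 Discussion

### 4.1 When the gap arises

If $d(tM^{-2\eta})\le\eta k$, the definitions give $\Psi(t)\le(1+\eta)\Phi(t)+\eta k$. Exhaustive search is then of almost no use. This is the case, for instance, when $\Sigma=I$ and the target $R^2$ is bounded away from one. Coincidental regularities of ordinary strength are easy to find.

A gap requires a number of factors, comparable to $k$, that must be cancelled with great precision. In the example behind Theorem 4, $Y$ leaves a faint trace in every variable and is masked by about $1.56k$ much stronger factors. The best rule combines variables whose loadings on these factors nearly cancel.

### 4.2 The reach of the results

Theorem 3(ii) is unconditional, but it concerns shortlist procedures only. We do not show that every polynomial-time algorithm needs $\Psi(t)$ variables. An algorithm that returns to dismissed variables might do better, although by (1) and Theorem 2 it can save at most the factor $\kappa$.

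Some assumption on the law is unavoidable, because drawing variables with replacement from a hard knowledge base reproduces it. Our model also excludes the case in which $Y$ is constructed from a few particular $X_j$'s. Finally, the results are asymptotic in $\log(m/k)$, and they should not be read as numerical guarantees for small databases.

### 4.3 Implications

**Surprise.** In a large Gaussian knowledge base, the size of a surprise depends on how it is measured. Holding simplicity fixed, a rule that someone points out may raise a shortlist agent's $R^2$ from nearly zero to nearly one. Holding accuracy fixed, it saves at most a fraction $1-1/\kappa$, or about 23 percent, of the variables she could have managed with.

**Regret.** Suppose that an agent's utility $U(k,r)$ decreases in the number of variables and increases in $R^2$, and that her best feasible rule is $(k,r)$, with $k$ in the range of Theorem 1. With high probability she can secure $U(1.3k,r)$ in polynomial time. Computation matters greatly to her only if her taste for simplicity is close to a hard constraint.

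**Disagreement.** In the example of Theorem 4, two agents with the same data and the same limit on the size of a rule may differ on whether $Y$ can be explained at all. Once the limit is relaxed by thirty percent, the skeptic can settle the matter on her own.

### 4.4 Related literature

Natarajan (1995) proved that sparse regression is NP-hard. Foster, Karloff and Thaler (2015) showed that the number of variables cannot be approximated within $2^{\log^{1-\delta}m}$ unless NP has randomized quasi-polynomial algorithms. Positive results for arbitrary $Y$ have relied on conditioning assumptions. Axiotis and Sviridenko (2021) approximately match the best $k$ variables with a number proportional to $k$ times a restricted condition number. Lin, Mirrokni and Woodruff (2026) show that this dependence is essentially necessary under a small-set expansion hypothesis. Theorem 1 has no such dependence. Chandrasekaran, Meka and Stavropoulos (2025) take a complementary route, in which the variables are arbitrary and $Y$ is generated from a random subset of them.

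The closest work concerns $\Sigma=I$. Nakanishi-Ohno, Obuchi, Okada and Kabashima (2016) study exhaustive search in that case by the non-rigorous replica method, and find numerically that a greedy method falls short of it. Venkataramanan, Sarkar and Tatikonda (2014) show that a greedy encoder for sparse regression codes, whose coefficients are fixed in advance, attains the Gaussian rate-distortion function. This parallels the absence of a gap in Section 4.1.

Several of our ingredients are borrowed. Dereziński, Liang, Liao and Mahoney (2020) show, under regularity conditions, that about $d(t)$ variables chosen blindly leave a residual of about $D(t)$. We use the same parametrization for variables that are chosen with care. The inability of a sequential searcher to save her choices for later is analogous to the threshold found by Addario-Berry and Maillard (2020) in the continuous random energy model. The number $\kappa$ appears, through the same scalar inequality, in the comparison of gradient flow with ridge regression by Ali, Kolter and Tibshirani (2019). The sampling in Lemma 5 is a variant of Maurey's empirical method.

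## 5 Appendix: Proofs

**Conventions.** Fix a small $\eta>0$. It suffices to consider an arbitrary sequence of knowledge bases with $\ell\to\infty$ and $\ell/k\to0$, and to prove each claim with probability tending to one ("w.h.p."), with $O(\eta)k$ in place of $\varepsilon k$. The constant in $O(\eta)$ is absolute. Other asymptotic notation may depend on $\eta$. We write $X_j=\Sigma^{1/2}a_j$, with $a_j$ standard normal.

We use two known facts. In both, $\Gamma$ is a covariance matrix with $\|\Gamma\|\le1$, and $C_0$ is an absolute constant.

**(F1)** If $Z$ has $b$ independent $N(0,\Gamma)$ columns, then with probability at least $1-2e^{-x^2}$, for all unit vectors $c$, $\|Zc\|$ is within $C_0(\sqrt b+x)$ of $\sqrt{\operatorname{tr}\Gamma}$. (Gordon (1985), with Gaussian concentration.)

**(F2)** If $\hat\Gamma$ is the second-moment matrix of $N$ independent $N(0,\Gamma)$ vectors, then $E\|\hat\Gamma-\Gamma\|\le C_0(\sqrt{\operatorname{tr}\Gamma/N}+\operatorname{tr}\Gamma/N)$. (Koltchinskii and Lounici (2017).)

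For a set $K$, let $P$ be the projection of step 1, and put

$$\Sigma_K=P\Sigma P,\qquad Q_K(t)=P(I+t\Sigma_K)^{-1}P,\qquad B_K(t)=t\,\Sigma^{1/2}Q_K(t)\Sigma^{1/2},$$

$$D_K(t)=Y'Q_K(t)Y,\qquad d_K(t)=\operatorname{tr}B_K(t).$$

Then $D_K$ and $d_K$ are the functions $D$ and $d$ of the residual problem $(PY,\Sigma_K)$, and $D_K(0)=\mathrm{RSS}(K)$. For every vector $y$,

$$y'Q_K(t)y=\min_{\beta,v}\ \|y-X_K\beta-\Sigma^{1/2}v\|^2+\|v\|^2/t .$$

Hence, for a further set $E$ of variables,

$$y'Q_{K\cup E}(t)y=\min_\beta\,(y-X_E\beta)'Q_K(t)(y-X_E\beta).\tag{2}$$

In particular, $D_K$ and $d_K$ decrease as $K$ grows. Also, $B_K(t)=t\Gamma(I+t\Gamma)^{-1}$ for $\Gamma=\Sigma^{1/2}P\Sigma^{1/2}$. Therefore $0\preceq B_K\preceq I$ and $t\,\partial_tB_K=B_K-B_K^2$.

When $t$ is fixed we write $d[u]=d(tM^{-2u})$, and similarly $d_K[u]$ and $B_K[u]$. Direct integration gives

$$\int_0^\gamma d[u]\,du=\frac1{2\ell}\sum_j\log\frac{1+t\lambda_j}{1+tM^{-2\gamma}\lambda_j}.\tag{3}$$

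Since $d[u]\ge M^{-2u}d(t)$, taking $\gamma=1/(2\ell)$ in the definition of $\Phi$ shows that $\Phi(t)\le2k$ implies $d(t)\le8k\ell$.

### 5.1 A normal form

The component of $Y$ orthogonal to the range of $\Sigma$ adds the same constant to $\mathrm{RSS}$ and to $D$. In the next two lemmas we may therefore assume that $\Sigma$ is positive definite and $Y\ne0$.

**Lemma 1** *Given $t$, there are orthonormal coordinates $v_0,\dots,v_{n-1}$ and numbers $c_j\in[t\lambda_{j+1},t\lambda_j]$ such that $K$ attains $t$ iff the span of $\{a_j\}_{j\in K}$ contains a vector $v\neq0$ with*

$$v_0^2\ \ge\ \sum_{j\ge1}c_jv_j^2 .$$

**Proof.** Let $H=I+t\Sigma$. The function $\|Y-\Sigma^{1/2}v\|^2+\|v\|^2/t$ has minimum $D(t)$, attained at some $w\neq0$. Expanding around $w$,

$$t\big(\|Y-\Sigma^{1/2}v\|^2-D(t)\big)=(v-w)'H(v-w)-\|v\|^2 .\tag{4}$$

Let $\tilde H=H-Hww'H/(w'Hw)$, so that $v'\tilde Hv=\min_\alpha(v-\alpha w)'H(v-\alpha w)$.

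If (4) is non-positive at $v$, then $v\ne0$ and $v'\tilde Hv\le\|v\|^2$. Conversely, suppose that $v\ne0$ and $v'\tilde Hv\le\|v\|^2$. The minimizing $\alpha$ is not zero, because $v'Hv>\|v\|^2$. Thus (4) is non-positive at $v/\alpha$.

Finally, $\tilde Hw=0$, and by interlacing the other eigenvalues of $\tilde H$ are $1+c_j$ with $c_j\in[t\lambda_{j+1},t\lambda_j]$. Take an eigenbasis of $\tilde H$, with $v_0$ the coordinate along $w$. □

**Lemma 2** *For $\alpha\in(0,1)$, a fixed set of at most $p$ variables attains $t$ with probability at most*

$$(1-\alpha)^{-p/2}\exp\Big(-\frac\alpha2\sum_{j>p}\log(1+t\lambda_j)\Big).$$

**Proof.** We may assume that there are exactly $p<n$ variables. Use the coordinates of Lemma 1. Let $h\in\mathbb R^p$ collect the $0$-th coordinates of the $a_j$'s, let $Z$ collect the others, and let $\Lambda=\operatorname{diag}(c_j)$. The event is that $\|\Lambda^{1/2}Z\beta\|^2\le(h\cdot\beta)^2$ for some $\beta\neq0$.

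Rotate $\mathbb R^p$ so that $h$ lies on the first axis. The columns $z_1,\dots,z_p$ of $Z$ remain independent standard normal vectors, independent of $h$. Almost surely, the event now says that the squared distance from $\Lambda^{1/2}z_1$ to the span of $\Lambda^{1/2}z_2,\dots,\Lambda^{1/2}z_p$ is at most $\|h\|^2$.

Given $z_2,\dots,z_p$, this squared distance is a quadratic form in $z_1$. Its matrix is $\Lambda$ minus a positive semidefinite matrix of rank at most $p-1$, so its $j$-th eigenvalue is at least $c_{j+p-1}\ge t\lambda_{j+p}$. With $g_j$ independent standard normal, the probability is thus at most

$$\Pr\Big(\sum_{j>p}t\lambda_jg_j^2\le\|h\|^2\Big)\le(1-\alpha)^{-p/2}\prod_{j>p}(1+\alpha t\lambda_j)^{-1/2},$$

by the exponential Markov inequality. Now use $1+\alpha s\ge(1+s)^\alpha$. □

### 5.2 The lower bounds

**Proof of the lower bound in Theorem 2:**

Let $p=\lfloor\Phi(t)-2\eta k\rfloor$, which we may assume to be non-negative. Choose $\gamma$ with $\int_0^\gamma d[u]\,du\ge(\Phi(t)-\eta k)(1+\gamma)$. Each term in (3) contributes at most $\gamma$, so

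$$\frac1{2\ell}\sum_{j>p}\log(1+t\lambda_j)\ \ge\ \int_0^\gamma d[u]\,du-p\gamma\ \ge\ p+\eta k .$$

There are at most $e^{p\ell+O(k)}$ sets of size $p$. By Lemma 2 with $\alpha=1-\eta/4$, the probability that one of them attains $t$ is at most $e^{-\eta k\ell/4+O(k)}$, which tends to zero. □

**Proof of Theorem 3(ii):**

Let $p=\lceil\eta k\rceil$ and $\zeta=\eta^2/12$. By (1), $\Psi(t)<3k$, so only sets of size at most $3k$ concern us. For a set $K$, let $T(K)$ be the least $s\ge0$ with $D_K(s)\le D(t)$. Thus $T(\emptyset)=t$, the function $T$ decreases as $K$ grows, and $T(K)=0$ iff $K$ attains $t$. If $T(K)>0$, then $D_K$ is not constant and $D_K(T(K))=D(t)$.

Call $(i,K,E)$ a *jump* if $K\subset S_i$, $|K|\le3k$, $E\subset\{i+1,\dots,m\}$, $|E|\le p$, and

$$\sum_{j>|K|+p}\log\frac{1+T(K)\lambda_j}{1+T(K\cup E)\lambda_j}\ >\ 2(1+\eta)p\ell .\tag{5}$$

We claim that w.h.p. there are no jumps. Condition on the history up to $i$, and fix $K$ and $E$. If (5) is possible at all, there is an $s\in(0,T(K))$ at which the sum in (5), with $s$ in place of $T(K\cup E)$, equals $2(1+\eta)p\ell$. A jump implies $T(K\cup E)\le s$, and hence $D_{K\cup E}(s)\le D_K(T(K))$.

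Multiply $Y$ and all variables by $Q_K(s)^{1/2}$. By (2), the last inequality says that $E$ attains $T(K)-s$ in the transformed problem. The transformed covariance has eigenvalues $\mu_j/(1+s\mu_j)$, where $\mu_j\ge\lambda_{j+|K|}$ are the eigenvalues of $\Sigma_K$. Moreover,

$$1+(T(K)-s)\frac{\mu_j}{1+s\mu_j}=\frac{1+T(K)\mu_j}{1+s\mu_j},$$

which increases in $\mu_j$. The variables in $E$ are independent of the history. Lemma 2 with $\alpha(1+\eta)=1+\eta/2$ therefore bounds the probability of this jump by $e^{-(1+\eta/2)p\ell+O(k)}$. The number of triples is at most

$$(m+1)(eM^\zeta)^{3k}(em/p)^p=e^{3\zeta k\ell+p\ell+O(k)}.$$

The total probability is at most $e^{-\eta^2k\ell/4+O(k)}$, and the claim follows.

Now let $K\subset S_m$ attain $t$, with $|K|\le3k$. Cut $K$, in order of arrival, into $q=\lceil|K|/p\rceil$ blocks of size $p$, the last possibly smaller. Let $K_l$ be the union of the first $l$ blocks. Since dismissed variables do not return, $K_l$ was on the shortlist when its last member arrived.

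Write $T(K_l)=tM^{-2u_l}$, so that $0=u_0\le\dots\le u_q=\infty$. The first $(l+1)p$ terms of $d[u]$ sum to at most $(l+1)p$. Hence the absence of jumps gives

$$\int_{u_l}^{u_{l+1}}\big(d[u]-(l+1)p\big)_+du\le(1+\eta)p .$$

Fix $\gamma$, and let $\omega_l=e^{-(\gamma-\min(u_l,\gamma))}$, so that $\omega_q=1$. Then

$$\int_0^\gamma e^{-(\gamma-u)}d[u]\,du\le p\sum_{l=0}^{q-1}\Big[(1+\eta)\omega_{l+1}+(l+1)(\omega_{l+1}-\omega_l)\Big]\le p\,(q+\eta q+1),$$

where the second inequality is summation by parts. Therefore $\Psi(t)\le|K|+O(\eta)k$. □

### 5.3 The procedure

Let $\delta=\log(1+\eta^2)/(2\ell)$ and $u_i=i\delta$, so that $t_i=tM^{-2u_i}$. Assume that $\Phi(t)\le2k$.

**Lemma 3** *Suppose that stage $i$ starts with the set $K$, and let $d=d_K(t_i)$. Given the past, the following hold with probability $1-o(\ell^{-2})$. First, $|\hat d-d|=o(d+k)$. Second, if step 3 is carried out and adds the set $E$, then:*

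*(a) $d\ge\eta k$ and $b=(1+O(\eta))\,\delta d$.*

*(b) $D_{K\cup E}(t_i)\le D_K(t_{i-1})$.*

*(c) The function $\Delta(u)=b-(d_K[u]-d_{K\cup E}[u])$ is non-negative, and $\int_{u_i}^{\bar u}\Delta(u)\,du=o(b)$, where $\bar u$ solves $d_K[\bar u]=\eta k$.*

**Proof.** Put

$$H=I+t_i\Sigma_K,\quad r=H^{-1}PY,\quad w=\Sigma^{1/2}r,\quad W=\sqrt{t_i}\,H^{-1/2}P\Sigma^{1/2}.$$

Then $B:=B_K(t_i)=W'W$. Let $\hat I$ be the average of $a_ja_j'$ over the first batch, whose size is $N=\lfloor kM/\ell^2\rfloor$. Let $\mathcal E=W(\hat I-I)W'$, so that $H^{-1/2}\hat HH^{-1/2}=I+\mathcal E$. From this and $\hat r-r=-\hat H^{-1}(\hat H-H)r$ we obtain

$$\hat d=\operatorname{tr}\big[(I+\mathcal E)^{-1}W\hat IW'\big],\qquad \Sigma^{1/2}\hat r-w=-W'(I+\mathcal E)^{-1}W(\hat I-I)w .\tag{6}$$

Recall that $d\le8k\ell$. By (F2), $E\|\mathcal E\|=O(\ell^{3/2}M^{-1/2})$. Direct computation gives

$$\operatorname{Var}\operatorname{tr}(B\hat I)\le 2d/N,\qquad E\|W(\hat I-I)w\|^2\le(d+1)\|w\|^2/N .$$

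By Markov's inequality, with the stated probability, $\|\mathcal E\|=o(1)$, $|\hat d-d|=o(d+k)$ and $\|\Sigma^{1/2}\hat r-w\|\le o(1)\|w\|$. Part (a) follows, because $\delta k\to\infty$. Note also that $b\le5\eta^2k$.

Suppose that $w\neq0$, and let $e$ be the unit vector along $\Sigma^{1/2}\hat r$. Step 3 selects the largest values of $e\cdot a_j$. The selected $a_j$'s thus form a matrix $A=eh'+G$, where $G$ has independent $N(0,I-ee')$ columns and is independent of $h$.

The expected number of scores $e\cdot a_j$ above $(1-\eta)\sqrt{2\ell}$ in the batch is at least $kM^{\eta/2}$, and $\log m=o(k)$. So, with the stated probability, all entries of $h$ lie between $(1-\eta)\sqrt{2\ell}$ and $\sqrt k$. If instead $w=0$, then $D_K$ is constant and (b) is trivial. In that case all scores are zero, and the proof of (c) applies with $e=0$ and $h=0$.

*Proof of (b).* The function $D_K$ is convex, with derivative $-\|w\|^2$ at $t_i$. Hence $D_K(t_{i-1})\ge D_K(t_i)-\eta^2t_i\|w\|^2$. By (2), every $v$ in the span of the columns of $A$ with $v'Bv>0$ gives

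$$D_{K\cup E}(t_i)\le D_K(t_i)-t_i\,\frac{(w\cdot v)^2}{v'Bv}.$$

It suffices to find $v$ with $w\cdot v/\|w\|>\eta\|B^{1/2}v\|$. Let $v$ be the sum of the columns of $A$ divided by $\sqrt b$. Then $v=\bar he+g$, where $g\sim N(0,I-ee')$ and

$$\bar h\ge(1-\eta)\sqrt{2\ell b}\ge(1+3\eta)\,\eta\sqrt d .$$

By (F1) with $x=k^{1/4}$, we have $w\cdot v/\|w\|\ge(1-o(1))\bar h$ and $\|B^{1/2}v\|\le\bar h+(1+o(1))\sqrt d$. The required inequality follows from $(1-\eta)(1+3\eta)>1$.

*Proof of (c).* Write $B_u=B_K[u]$. By (2), $B_{K\cup E}[u]=B_u-B_uA(A'B_uA)^{-1}A'B_u$. Therefore

$$\Delta(u)=\operatorname{tr}\big[(A'B_uA)^{-1}A'(B_u-B_u^2)A\big]=-\frac1{2\ell}\,\frac{\partial}{\partial u}\log\det(A'B_uA),$$

and the middle expression is non-negative.

At $u=u_i$, the bound on $h$ and (F1) give $\operatorname{tr}(A'B_uA)=O(bk\ell)$. So the determinant is at most $O(k\ell)^b$.

At $u=\bar u$, project the columns of $B_{u}^{1/2}A$ onto the orthogonal complement of $B_u^{1/2}e$. They become independent centered Gaussian vectors, whose covariance has norm at most $1$ and trace at least $\eta k-1$. Since $b\le5\eta^2k$, (F1) gives $A'B_uA\succeq(\eta k/4)I$. The integral is thus $O(b\log\ell/\ell)=o(b)$. □

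W.h.p. Lemma 3 holds at all stages, and we assume this from now on. Let $K_i$ be the set after step 3 of stage $i$, with $K_0=\emptyset$. Let $b_i$, $d_i$, $\Delta_i$ and $\bar u_i$ be the quantities of Lemma 3 at that stage. By (b), $D_{K_i}(t_i)\le D(t)$ for all $i$.

**Lemma 4** *Suppose that step 3 is carried out at stages $1,\dots,s$. For $\gamma\in[u_s,\bar u_s]$ and measurable $\omega:[0,\gamma]\to[0,1]$,*

$$\int_0^\gamma\omega\,d[u]\,du\ \ge\ \sum_{i=1}^s\Big(d_i\int_{u_{i-1}}^{u_i}\omega+b_i\int_{u_i}^\gamma\omega\Big)+\int_{u_s}^\gamma\omega\,d_{K_s}[u]\,du-o(|K_s|).$$

**Proof.** For every $i\le s+1$ and every $u$,

$$d[u]=d_{K_{i-1}}[u]+\sum_{l<i}\big(b_l-\Delta_l(u)\big).$$

Use this identity on $(u_{i-1},u_i]$ for $i\le s$, where $d_{K_{i-1}}[u]\ge d_i$, and on $(u_s,\gamma]$ for $i=s+1$. Integrate against $\omega$. Since $\gamma\le\bar u_s\le\bar u_l$ for all $l\le s$, Lemma 3(c) bounds the total contribution of the $\Delta_l$'s. □

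**Proof of Theorem 3(i):**

Apply Lemma 4 with $\gamma=u_s$ and $\omega(u)=e^{-(\gamma-u)}$. By Lemma 3(a), the $i$-th term of the sum is at least

$$(1-O(\eta))\,b_i\,\omega(u_i)+b_i\,(1-\omega(u_i))\ \ge\ (1-O(\eta))\,b_i .$$

Hence $|K_s|\le(1+O(\eta))\Psi(t)$ for every $s$. Each stage adds at least $\delta\eta k/2$ variables, so there are $O(\ell)$ stages. The procedure therefore does not give up, and it stops at step 2 of some stage $s+1$.

At that point $d_{K_s}(t_s)\le(1+\eta^2)\,d_{K_s}(t_{s+1})\le4\eta k$. It remains to show that the last $p=\lceil20\eta k\rceil$ variables attain $t_s$ in the residual problem, for then $\mathrm{RSS}\le D_{K_s}(t_s)\le D(t)$. This is trivial if $D_{K_s}$ is constant.

Otherwise use Lemma 1, and let $J=\{j\ge1:c_j\ge1\}$. Both $|J|$ and $\sum_{j\notin J}c_j$ are at most $8\eta k$. Among the unit coefficient vectors on the $p$ variables that make $v_j=0$ for all $j\in J$, choose the one that maximizes $v_0$. Then $v_0^2$ is $\chi^2$ with $p-|J|\ge12\eta k$ degrees of freedom, and the $v_j$ with $j\ge1$, $j\notin J$, are independent standard normal. W.h.p.,

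$$v_0^2\ge11\eta k\ge\sum_{j\ge1}c_jv_j^2 .\qquad□$$

### 5.4 Exhaustive search

**Lemma 5** *Suppose that $d(t)=O(k)$, that $0\le q\le3k$, and that $\int_0^\gamma d[u]\,du\le q(1+\gamma)$ for all $\gamma\ge0$. Then w.h.p., among $\lfloor m/2\rfloor$ given variables, some set of at most $q+8\eta k$ attains $t$.*

**Proof.** The case $\Sigma Y=0$ is trivial. Otherwise use Lemma 1, and let $J=\{j:c_j\ge1\}=\{1,\dots,n_1\}$. Both $n_1$ and $\sum_{j\notin J}c_j$ are $O(k)$.

Split the variables into two groups of size $N=\lfloor m/4\rfloor$. In the first group, take the $\lceil\eta k\rceil$ vectors $a_j$ with the largest $0$-th coordinates. Let $\tilde v$ be their sum divided by the square root of their number. W.h.p. $\tilde v_0\ge\sqrt{\eta k\ell}$, and the other coordinates of $\tilde v$ are independent standard normal. Let $y=-\tilde v_J$, so that w.h.p. $\|y\|^2=O(k)$. Let $A$ be the $n_1\times N$ matrix of $J$-coordinates of the second group.

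Using only $A$, $y$ and auxiliary randomness, we shall find w.h.p. a vector $\beta$ with at most $q+6\eta k+o(k)$ non-zero entries such that

$$\|\beta\|=O(1),\qquad\sum_{j\in J}c_j(A\beta-y)_j^2=O(k\sqrt\ell).\tag{7}$$

This suffices. The vector $v=\tilde v+\sum_i\beta_ia_i$ differs from $\tilde v$, outside $J$, by independent $N(0,\|\beta\|^2)$ terms. So w.h.p. $v_0^2\ge\eta k\ell/2$, while $\sum_{j\ge1} c_jv_j^2=O(k\sqrt\ell)$. If $n_1=0$ take $\beta=0$. Assume now that $n_1\ge1$.

*Step 1: separating the target from the matrix.* Let $z^*$ be the solution of $Az=y$ of least norm. Let $L_j$ be the span of $z^*$ and the first $j$ rows of $A$. Almost surely $\dim L_j=j+1$ for $j<n_1$, and $L_{n_1}$ is the row space of $A$.

The law of $A$ is invariant under rotations of $\mathbb R^N$, so the direction of $z^*$ and this chain of subspaces are uniformly distributed. We may thus construct a standard normal $z\in\mathbb R^N$, and an independent standard normal $n_1\times N$ matrix $G$, with two properties. The vector $z$ is a positive multiple of $z^*$, and each $L_j$ lies in the span of $z$ and the first $j$ rows of $G$.

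By (F1), w.h.p. all singular values of $A$, and of $G$ with the row $z$ appended, lie in $[\sqrt N/2,\,2\sqrt N]$. Then $\|Az\|\ge N/4$. Moreover, for $x\perp z$ and every $j$, the norm of the first $j$ entries of $Ax$ is at most $4$ times the norm of the first $j$ entries of $Gx$. As $c_j$ is non-increasing, summation by parts gives

$$\sum_{j\in J}c_j(Ax)_j^2\le16f(x)\quad\text{for all }x\perp z,\qquad\text{where }f(x)=\sum_{j\in J}c_j(Gx)_j^2 .\tag{8}$$

*Step 2: a random sparse vector whose mean is proportional to $z$.* Let $q_1=q+5\eta k$ and $\sigma=q_1\sqrt{\pi/2}/N$, so that $\sigma$ is of order $1/M$. W.h.p.,

$$\|z\|^2=(1+o(1))N,\qquad\sum_i|z_i|^3=O(N),\qquad\sum_{|z_i|\le\ell}\sigma|z_i|=q_1+o(k),$$

and only $o(k)$ entries have $|z_i|>\ell$. Condition on such a $z$.

Define a random vector $\tilde\beta$ with independent entries. If $|z_i|>\ell$, put $\tilde\beta_i=\frac32\sigma z_i$. Otherwise, call $i$ *active* with probability $\sigma|z_i|$. For active $i$, let $\tilde\beta_i$ be $\operatorname{sign}(z_i)$ times a uniform draw from $[1,2]$. For the remaining $i$, let $\tilde\beta_i=0$.

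Put $x=\tilde\beta-\frac32\sigma z$, and let $x^\perp$ be its component orthogonal to $z$. The entries of $x$ are independent, have mean zero, are bounded by $2$, and have variance at most $4\sigma\min(|z_i|,\ell)$.

Call $x$ *typical* if the number of active entries is within $\eta k$ of $q_1$ and $|x\cdot z|\le k^{2/3}$. By Chebyshev's inequality this has probability $1-o(1)$. For typical $x$, both $\|x\|^2$ and $\|x^\perp\|^2$ lie in $[q_1/2,\,5q_1]$, and $\tilde\beta=\tau z+x^\perp$ with $\tau=(\frac32+o(1))\sigma$.

Let $\beta=\tilde\beta\,\|y\|/(\tau\|Az\|)$. The scalar factor is $O(k^{-1/2})$, so $\|\beta\|=O(1)$. Since $Az$ is a positive multiple of $y$, the vector $A\beta-y$ is this factor times $Ax^\perp$. By (8), to obtain (7) it is enough to find a typical $x$ for which $\xi=x^\perp/\|x^\perp\|$ satisfies $f(\xi)\le n_1\sqrt\ell$.

*Step 3: a second moment.* Let $\nu$ be the law of $\xi$ given that $x$ is typical, and let $Z=\int e^{-f(\xi)/2}d\nu$. Put $\bar c_j=c_j/(1+c_j)$. Gaussian integration over $G$ gives

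$$E\!\int fe^{-f/2}d\nu=EZ\sum_{j\in J}\bar c_j\le n_1EZ,\qquad
\frac{EZ^2}{(EZ)^2}=E\prod_{j\in J}(1-\rho^2\bar c_j^{\,2})^{-1/2}.\tag{9}$$

Here $\rho=\xi\cdot\tilde\xi$, where $\xi$ and $\tilde\xi$ come from independent typical copies $x$ and $\tilde x$.

We show that the ratio in (9) is $1+o(1)$. Then w.h.p. $Z\ge EZ/2$, and by Markov's inequality $\int fe^{-f/2}d\nu\le n_1\sqrt\ell\,EZ/2$. Together these yield the required $\xi$. Conditioning on typicality raises probabilities by a factor of at most $1+o(1)$, so below we may use the independence of the entries. Let $s_0=\sqrt\eta/64$.

*Case 1: $1-|\rho|>s_0^2$.* The product in (9) is at most $\exp(n_1\rho^2/(2s_0^2))$. We have $x^\perp\cdot\tilde x^\perp=x\cdot\tilde x+o(k^{1/3})$. So the product is at most $(1+o(1))\exp(C_1(x\cdot\tilde x)^2/k)$ for a constant $C_1$, and $|x\cdot\tilde x|\le20k$.

Now $x\cdot\tilde x$ is a sum of independent centered terms bounded by $4$, with total variance $V=O(\sigma\ell k)=o(k)$. Hence

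$$Ee^{\theta\,x\cdot\tilde x}\le\exp\big(\theta^2e^{4|\theta|}V/2\big).$$

Fix any $C_2>C_1$ and take $\theta=\pm2C_2a/k$. Eventually, $\Pr(|x\cdot\tilde x|\ge a)\le2e^{-C_2a^2/k}$ for all $a\in[0,20k]$. Integrating this tail bound, Case 1 contributes at most $1+2C_1/(C_2-C_1)+o(1)$. As $C_2$ is arbitrary, it contributes at most $1+o(1)$.

*Case 2: $s^2/4<1-|\rho|\le s^2$, where $s=2^{-l}s_0$ for some integer $l\ge0$.* (The event $|\rho|=1$ has probability zero.) We have

$$1-\rho^2\bar c_j^{\,2}\ \ge\ 1-|\rho|\bar c_j=\frac{1+c_j(1-|\rho|)}{1+c_j}.$$

Define $\gamma$ by $M^{-2\gamma}=1-|\rho|$. By $c_j\le t\lambda_j$, (3) and the hypothesis, the product in (9) is at most $M^{q(1+\gamma)}\le(2M/s)^q$.

To bound the probability of this case, fix a typical $x$. Since $\|\tilde\xi\mp\xi\|\le\sqrt2s$ for one of the signs, $\tilde x$ lies within $s\sqrt{10q_1}$ of some $\alpha x+\alpha'z$, where $|\alpha|\le4$ and $|\alpha'|\le5k^{2/3}/\|z\|^2=o(\sigma)$. Rounding $(\alpha,\alpha')$ to a grid of $O(s^{-2})$ points in this range increases the distance to at most $8s\sqrt{q_1}$.

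For that grid point, all but $\eta k$ indices satisfy

$$|\tilde x_i-\alpha x_i-\alpha'z_i|\le16s/\sqrt\eta\le1/4 .\tag{10}$$

So at least $q_2=\lceil q+3\eta k\rceil$ indices satisfy (10) and are active in $\tilde x$. Each of them must be active in $x$ as well, for otherwise $|\alpha x_i+\alpha'z_i|=o(1)$ while $|\tilde x_i|\ge1-o(1)$. There are at most $2^{5k}$ ways to choose $q_2$ active indices of $x$.

A given index is active in $\tilde x$ and satisfies (10) with probability $O(\sigma\ell s)=O(\ell s/M)$, independently across indices. The probability of Case 2 is therefore at most $s^{-2}e^{O(k\log\ell)}(s/M)^{q_2}$. Its contribution to (9) is at most

$$s^{-2}e^{O(k\log\ell)}(s/M)^{3\eta k}.$$

The sum of these bounds over all $l$ is $o(1)$. □

**Proof of the upper bound in Theorem 2:**

Run the procedure for $s=\lceil\eta/\delta\rceil$ stages, so that $\eta\le u_s\le2\eta$. Suppose first that it stops within these stages. Then it attains $t$. By Lemma 4 with $\omega=1$, it uses at most

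$$(1+O(\eta))\int_0^{2\eta}d[u]\,du+O(\eta)k\le\Phi(t)+O(\eta)k$$

variables.

Otherwise let $K=K_s$ and $p=|K|$. For $\gamma\in[u_s,\bar u_s]$, Lemma 4 with $\omega=1$ gives

$$\Phi(t)(1+\gamma)\ \ge\ (1-O(\eta))\,p+p\,(\gamma-u_s)+\int_{u_s}^\gamma d_K[u]\,du .$$

Taking $\gamma=u_s$ shows that $p\le\Phi(t)+O(\eta)k$. Beyond $\bar u_s$ we have $d_K[u]\le\eta k$. Hence, for all $\gamma\ge0$,

$$\int_0^\gamma d_K[u_s+u]\,du\le q(1+\gamma),\qquad\text{where }q=(\Phi(t)-p)_++O(\eta)k .$$

Also, $d_K(t_s)\le d[\eta]\le\Phi(t)(1+\eta)/\eta=O(k)$.

More than half of the variables have not been read. Apply Lemma 5 to them, in the residual problem and with parameter $t_s$. It yields a set $E$ with $\mathrm{RSS}(K\cup E)\le D_K(t_s)\le D(t)$ and

$$|K\cup E|\le p+q+8\eta k\le\Phi(t)+O(\eta)k .\qquad□$$

### 5.5 The constant

**Proof of Theorem 1:**

Set one batch aside, and let $\hat\Sigma$ be its second-moment matrix. If $\operatorname{rank}\hat\Sigma\le1.25k$, then almost surely this is also the rank of $\Sigma$. In that case select a basis of the range, which is at least as good as any set of variables.

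Otherwise $\operatorname{rank}\Sigma>1.25k$. The function $\Phi$ is continuous and non-decreasing, and it runs from $0$ to $\operatorname{rank}\Sigma$. So there are $t_-<t_+$ with $\Phi(t_-)=(1+2\eta)k$ and $\Phi(t_+)=1.2k$. Let $\hat d$ and $\hat\Phi$ be defined from $\hat\Sigma$ as $d$ and $\Phi$ are defined from $\Sigma$.

We claim that w.h.p. $\hat d(t)=(1+o(1))\,d(t)$ uniformly over $t\le t_+$. Work in an eigenbasis of $\Sigma$, where $B(t)=B_\emptyset(t)$ is diagonal. By (F2),

$$\|B(t_+)^{1/2}(\hat I-I)B(t_+)^{1/2}\|=o(1).$$

The same bound holds for all $t\le t_+$, because $B(t)\preceq B(t_+)$. By (6), $\hat d(t)=(1+o(1))\sum_jB_{jj}(t)\hat I_{jj}$.

The $\hat I_{jj}$ are independent and identically distributed, with mean $1$ and variance $o(1)$. Their running averages form a backward martingale, so by Doob's inequality w.h.p. all of these averages are $1+o(1)$. Since $B_{jj}(t)$ is non-increasing in $j$, summation by parts proves the claim. It follows that $\hat\Phi=(1+o(1))\Phi$ on $(0,t_+]$.

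By bisection, find $\hat t$ with $(1+3\eta)k\le\hat\Phi(\hat t)\le(1+9\eta)k$. For this purpose $\hat\Phi$ can be evaluated within a factor $1+\eta$ by applying (3) at $\gamma=\eta,2\eta,\dots,\lceil\eta^{-2}\rceil\eta$. W.h.p. $\hat t\ge t_-$ and $\Phi(\hat t)\le(1+10\eta)k$.

Run the procedure with $\hat t$ on the remaining variables, which are independent of $\hat t$. By the proof of Theorem 3(i) and by (1), w.h.p. it selects at most $(\kappa+O(\eta))k$ variables, with $\mathrm{RSS}\le D(\hat t)\le D(t_-)$. By the lower bound in Theorem 2, w.h.p. every set of at most $k$ variables has $\mathrm{RSS}>D(t_-)$. □

**Proof of Theorem 4:**

Let $\gamma^*\approx1.793$ be the maximizer in the definition of $\kappa$, and let

$$n_0=\lfloor(1-\varepsilon/4)\,k\,(1+\gamma^*)/\gamma^*\rfloor .$$

Let $\Sigma$ have $n_0$ eigenvalues equal to $1$, one further eigenvalue $M^{-2\gamma^*}$ with unit eigenvector $Y$, and no other non-zero eigenvalues. Put $t_+=M^{2\gamma^*}/\varepsilon$ and $t_-=\varepsilon M^{2\gamma^*}$. Then $D(t_+)\le\varepsilon$ and $D(t_-)\ge1-\varepsilon$.

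For either value of $t$, the function $d[u]/n_0$ converges in $L^1[0,\infty)$ to the indicator of $[0,\gamma^*]$. Hence

$$\frac{\Phi(t_\pm)}{n_0}\to\frac{\gamma^*}{1+\gamma^*},\qquad\frac{\Psi(t_\pm)}{n_0}\to1-e^{-\gamma^*}.$$

That is, $\Phi(t_\pm)/k\to1-\varepsilon/4$, while $\Psi(t_\pm)/k\to\kappa(1-\varepsilon/4)>\kappa-\varepsilon/2$. Apply Theorem 2 at $t_+$ and Theorem 3(ii) at $t_-$, both with $\varepsilon/8$ in place of $\varepsilon$. □
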